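# The Influence Function of Semiparametric Estimators as a Single Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ichimura and Newey (2022) obtain the influence function of a locally regular, asymptotically linear estimator from its probability limit. The true distribution on $\mathbb R^r$ is mixed, with weight $\tau$, with a smooth approximation of bandwidth $\sigma$ to a point mass. First $\tau$ and then $\sigma$ is sent to zero. We determine when the two limits can be taken together. For estimators that are linear and regular up to an error of order $n^{-1/2-\beta}$, $0<\beta<1/2$, the exact condition is $\tau=o(\{\sigma^r\log(1/\sigma)\}^{1/2+1/(4\beta)})$. We give the exact condition for general error rates as well, and show that no rule linking $\tau$ to $\sigma$ works for all regular estimators. We also remove local regularity, by replacing the probability limit with a finite sample center of the estimator. The resulting formula holds for every asymptotically linear estimator and allows exact point masses. We find the exact range of weights and bandwidths for which its finite difference version is valid. No continuity of the influence function and no density for the data are required.

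## 1 Introduction

The influence function is the starting point for standard errors, sensitivity measures and bias corrections in semiparametric estimation. A convenient way to find it is to move a little probability to a point and record the response of the quantity being estimated. This is the calculation of Von Mises (1947) and Hampel (1974). When the estimator has a nonparametric first step its probability limit (plim) may not exist at distributions with atoms, so the point mass has to be smoothed.

Ichimura and Newey (2022) justify the smoothed calculation, building on Van der Vaart (1991) and Newey (1994). Their theorem assumes asymptotic linearity, local regularity, and continuity of the influence function at the point considered. Its conclusion is an iterated limit. The sample size goes to infinity, then the weight $\tau$ of the deviation goes to zero, and then its bandwidth $\sigma$ goes to zero. A numerical calculation has to use positive $\tau$ and $\sigma$, and the theorem does not say how they should be related. Nor does it apply to irregular estimators. This paper addresses both points.

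Finite difference calculation of influence functions was proposed by Frangakis et al. (2015) and, with smoothing, by Luedtke, Carone, and van der Laan (2015). The closest result to ours is that of Carone, Luedtke, and van der Laan (2019, Theorem 4 of the arXiv version). They assume that the functional has a linear expansion whose remainder is bounded by a squared $L^2$ distance. They show that $\tau\int(dH/dF_0)^2dF_0\to0$ then makes the remainder negligible, where $H$ is the deviation and $F_0$ the true distribution. For kernel deviations from a positive continuous density this is $\tau=o(\sigma^r)$. Jordan, Wang, and Zhou (2022) give finer sufficient conditions for particular causal and optimization functionals. Mukhin (2025) uses a spectral expansion in place of localized deviations. These papers start from a differentiable functional. Our conditions involve only the sampling behavior of the estimator, require no expansion of its plim, and are necessary as well as sufficient over the classes of estimators considered.

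The contributions are the following.

1. We give a formula with exact point masses that holds for every asymptotically linear estimator, and a converse (Theorem 1).
2. We find the exact range of $(n,\tau,\sigma)$ in which the finite difference version of that formula holds for all such estimators (Theorem 2).
3. We find the exact range of $(\tau,\sigma)$, including a logarithmic factor, in which the Ichimura–Newey formula for the plim holds as a single limit (Theorems 3 and 4).

Theorems 2–4 are the main results. Theorem 1 is a projection argument in the tradition of Hájek (1968). Buja and Stuetzle (2016) show that point mass derivatives of the expectation of a statistic are the terms of its Hoeffding decomposition. Klaassen (1987) recovers the influence function from an estimator that is asymptotically linear locally, rather than at one distribution.

Several other tools are borrowed. The logarithm in Theorem 3 comes from the difficulty of detecting a bump at an unknown location, which is familiar in nonparametric testing; see Ingster and Suslina (2003). The counterexample for Theorem 2 is a split sample version of the quadratic statistics used in that literature. The one for Theorem 4 uses the log-sum-exp smoothing of a maximum, as in Nesterov (2005).

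Section 2 describes the setting and the point mass formula. Section 3 treats finite differences without regularity and Section 4 treats the plim. Section 5 concludes. Proofs are in the Appendices.

## 2 The Influence Function and Its Gateaux Formula

Let $W_1,\dots,W_n$ be i.i.d. with distribution $F_0$ on $\mathbb R^r$. An estimator $\hat\theta$ is a sequence of measurable functions of the data. We take it to be a scalar, since vectors can be treated one coordinate at a time. Expectation under i.i.d. sampling from $F$ is $E_F$, and $E=E_{F_0}$. The estimator is *asymptotically linear* at $F_0$ with influence function $\psi$ if

$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_p(1),\qquad E[\psi(W)]=0,\quad V=E[\psi(W)^2]<\infty. \tag{2.1}
$$

We write $T=\sqrt n(\hat\theta-\theta_0)$ and $S=n^{-1/2}\sum_i\psi(W_i)$. The plim of $\hat\theta$ under $F$, when it exists, is $\theta(F)$. "Almost every $w$" always refers to $F_0$.

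### 2.1 Smooth Deviations

Let $H$ have a bounded density with respect to $F_0$ and let $F_\tau=(1-\tau)F_0+\tau H$. The estimator is *locally regular* along this path if $\sqrt n(\hat\theta-\theta(F_{\tau_n}))$ has the same limit distribution under $F_{\tau_n}$ for all $\tau_n=O(n^{-1/2})$.

Theorem A2 of Ichimura and Newey, in the numbering of their April 2021 version, considers a sequence of such $H$ approaching the point mass $\Delta_w$. It assumes (2.1), local regularity along each path, and almost sure continuity of $\psi$ at $w$. It concludes that the right derivative $d\theta(F_\tau)/d\tau$ at zero is $\int\psi\,dH$, and that these derivatives converge to $\psi(w)$.

We use kernel deviations that are defined for every $F_0$. Let $K(u)$ be a continuous, nonincreasing function of $|u|$ with $K(0)>0$ and $K(u)=0$ for $|u|\ge1$. It may be infinitely differentiable. For $w$ in the support of $F_0$ and $\sigma>0$ let

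$$
H_{w,\sigma}(dv)=\delta_{w,\sigma}(v)F_0(dv),\qquad
\delta_{w,\sigma}(v)=\frac{K((v-w)/\sigma)}{E[K((W-w)/\sigma)]}.
$$

Put $H_{w,0}=\Delta_w$ and $F_{\tau,w,\sigma}=(1-\tau)F_0+\tau H_{w,\sigma}$. The Ichimura–Newey formula is then

$$
\psi(w)=\lim_{\sigma\downarrow0}\ \lim_{\tau\downarrow0}\ \frac{\theta(F_{\tau,w,\sigma})-\theta_0}{\tau}. \tag{2.2}
$$

### 2.2 The Center of an Estimator

No formula based on the plim alone can cover all asymptotically linear estimators. For scalar data with finite variance, the sample mean $\bar W$ and the Hodges estimator $\bar W1(|\bar W|>n^{-1/4})$ have the same plim. When the true mean is zero their influence functions are $w$ and $0$.

We therefore use a robust location of the finite sample distribution, in the sense of Huber (1964). Let $\chi=\tanh$. The *center* $m_n(F)$ is the unique solution of

$$
E_F[\chi(\sqrt n\{\hat\theta-m_n(F)\})]=0.
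$$

It exists for every estimator and every $F$. If the plim exists then $m_n(F)\to\theta(F)$, because $E_F[\chi(\sqrt n\{\hat\theta-\theta(F)\mp\varepsilon\})]\to\mp1$ for each $\varepsilon>0$.

**Theorem 1.** *Let the sample space be any measurable space. For every estimator, every $n$ and every $w$, the derivative*

$$
\psi_n(w)=\frac{d}{d\tau}m_n((1-\tau)F_0+\tau\Delta_w)\Big|_{\tau=0+}
$$

*exists. Let $\psi$ have mean zero and finite variance $V$. Then (2.1) holds if and only if $T\to_d N(0,V)$ and $E[\{\psi_n(W)-\psi(W)\}^2]\to0$.*

Thus Hampel's calculation needs neither smoothing nor regularity if the derivative is taken before the sample size grows. The next result shows the role of regularity in the opposite order. It follows from standard tools, and we record it to motivate the assumption of Section 4.

**Proposition 1.** *Suppose (2.1) holds, $H$ has a bounded density with respect to $F_0$, and $\theta(F_\tau)$ exists for small $\tau\geq0$. Then $d\theta(F_\tau)/d\tau$ exists at zero and equals $\int\psi\,dH$ if and only if*

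$$
E_{F_{\tau_n}}[\chi(\sqrt n\{\hat\theta-\theta(F_{\tau_n})\})]\to0\quad\text{for all }0\leq\tau_n=O(n^{-1/2}). \tag{2.3}
$$

*If this holds for each $H_{w,\sigma}$ with $\sigma>0$, then (2.2) holds for almost every $w$.*

Local regularity implies (2.3), because the common limit $N(0,V)$ is symmetric. The derivative formula of Ichimura and Newey is therefore a special case.

## 3 Finite Differences Without Local Regularity

Theorem 1 and equation (2.2) take the three limits in different orders. We now let them move together. For $\tau_n\in(0,1]$ and $0\le\sigma_n\to0$ define

$$
D_n(w)=\frac{m_n(F_{\tau_n,w,\sigma_n})-m_n(F_0)}{\tau_n}.
$$

Call $(\tau_n,\sigma_n)$ *valid* if $D_n\to\psi$ in $F_0$-probability, for every $F_0$ on $\mathbb R^r$ and every estimator satisfying (2.1).

**Theorem 2.**

*(i) If $\liminf n^2\sigma_n^r>0$, then $(\tau_n,\sigma_n)$ is valid if and only if $\tau_n=O(\sqrt{\sigma_n^r/n})$.*

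*(ii) If $n^2\sigma_n^r\to0$, then $(\tau_n,\sigma_n)$ is valid if and only if $\tau_n=o(n^{-3/2})$. This includes exact point masses, $\sigma_n=0$.*

*In both cases the condition is already necessary when $F_0$ is uniform on $[0,1]^r$.*

Nothing is assumed about the estimator away from $F_0$, not even that it has a plim there.

The theorem does not follow from contiguity. Contiguity controls the remainder in (2.1) to order $o(n^{-1/2})$, while the change being measured has size $\tau_n$, which is of smaller order than $n^{-1/2}$. The extra precision comes from averaging over $w$. A remainder that is small under $F_0$ cannot respond strongly to deviations at many different locations. Lemma A2 makes this quantitative.

## 4 Finite Differences of the Probability Limit

We return to the plim. For $\tau_j\in(0,1]$ and $\sigma_j\in(0,1)$ with $\sigma_j\to0$, we ask when

$$
\frac{\theta(F_{\tau_j,w,\sigma_j})-\theta_0}{\tau_j}\longrightarrow\psi(w). \tag{4.1}
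$$

The quotient is set to zero where the plim does not exist.

### 4.1 A Sufficient Condition

A *rate function* with exponent $\beta\in(0,1/2]$ is a continuous, nonincreasing $\rho:(0,\infty)\to(0,\infty)$ such that $\rho(x)\to0$ as $x\to\infty$ and $x^\beta\rho(x)$ is nondecreasing. Arbitrarily slow rates are allowed. Indeed, for any positive $\varepsilon_j\to0$ and any positive $y_j$,

$$
\rho(x)=\sup_j\ \varepsilon_j\min\{1,(y_j/x)^{1/4}\} \tag{4.2}
$$

is a rate function with exponent $1/4$ and $\rho(y_j)\ge\varepsilon_j$.

The following assumption attaches a rate to (2.1) and (2.3).

**Assumption 1.** *Equation (2.1) holds. There are a rate function $\rho$, a constant $C$, and a set $\mathcal P$ of distributions containing $F_0$ on which the plim exists, such that for all $n$*

$$
E[\min\{1,|T-S|\}]\le C\rho(n),\qquad
\sup_{F\in\mathcal P}\big|E_F[\chi(\sqrt n\{\hat\theta-\theta(F)\})]\big|\le C\rho(n).
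$$

The second inequality only bounds a robust measure of bias. Both inequalities hold if there are $\psi_F$ with $E_F[\psi_F]=0$ and

$$
\sup_{F\in\mathcal P}E_F\Big|\sqrt n\{\hat\theta-\theta(F)\}-\frac1{\sqrt n}\sum_i\psi_F(W_i)\Big|\le C\rho(n),\qquad \sup_{F\in\mathcal P}E_F|\psi_F|^3<\infty. \tag{4.3}
$$

To see this, note that $\chi$ is odd and has bounded derivatives. Lindeberg's replacement bound gives $|E_F[\chi(n^{-1/2}\sum_i\psi_F(W_i))]|\le C'n^{-1/2}$, and $n^{-1/2}\le\rho(n)/\rho(1)$.

Define

$$
\ell(\sigma)=\sigma^r\log(\sigma^{-r}).
$$

**Theorem 3.** *Let $F_0$ be any distribution on $\mathbb R^r$ and let Assumption 1 hold. Suppose that, for almost every $w$, $F_{\tau_j,w,\sigma_j}\in\mathcal P$ for all large $j$. If*

$$
\rho\Big(\frac{\ell(\sigma_j)}{\tau_j^2}\Big)=o\Big(\sqrt{\ell(\sigma_j)}\Big), \tag{4.4}
$$

*then (4.1) holds in $F_0$-probability. If also $\sum_j\sigma_j^{r/4}<\infty$, it holds for almost every $w$.*

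**Example 1: Polynomial rates.** For $\rho(x)=x^{-\beta}$, condition (4.4) is

$$
\tau_j=o\big(\ell(\sigma_j)^{1/2+1/(4\beta)}\big). \tag{4.5}
$$

A remainder of order $n^{-3/4}$ in the expansion of $\hat\theta$ thus allows $\tau=o(\{\sigma^r\log(1/\sigma)\}^{3/2})$.

**Example 2: Logarithmic rates.** For $\rho(x)=1/\log(e^4+x)$, condition (4.4) is $\sqrt{\ell(\sigma_j)}\log(1/\tau_j)\to\infty$. The weight must then be smaller than every power of the bandwidth.

For any rate function (4.4) implies (4.5), because $\rho(x)\ge\rho(1)x^{-\beta}$ for $x\ge1$. When $\beta<1/2$ this gives $\tau_j=o(\sigma_j^r)$. By Lemma A1, $dF_{\tau_j,w,\sigma_j}/dF_0\to1$ uniformly for almost every $w$. It is then enough that $\mathcal P$ contain the kernel mixtures whose density ratio to $F_0$ is uniformly close to one. If $\mathcal P$ is instead a smoothness ball, membership in $\mathcal P$ may restrict $\tau_j$ further.

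### 4.2 Sharpness

For each rate with $\beta<1/2$, one estimator shows that (4.4) cannot be weakened at all.

**Theorem 4.** *Let $\rho$ be a rate function with exponent $\beta<1/2$. Let $F_0$ be uniform on $[0,1]^r$, and let $\mathcal P_M$ be the distributions on $[0,1]^r$ with density at most $M$. There is an estimator with the following properties.*

*(i) It satisfies (4.3) on $\mathcal P_M$ for every $M\geq1$, with $C$ depending on $M$. It is locally regular along every path with $dH/dF_0$ bounded, and its influence function at $F_0$ is $\psi=0$.*

*(ii) Whenever $(\tau_j,\sigma_j)$ violates (4.4), there are $c>0$ and a subsequence along which the quotient in (4.1) is at least $c$ for every $w\in[0,1]^r$.*

*Hence, for this estimator, (4.1) holds in $F_0$-probability if and only if (4.4) holds.*

The zero variance at $F_0$ plays no role. Adding the sample mean of the first coordinate of $W$ gives a nondegenerate example in which (4.1) fails for the same sequences.

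Given any $(\tau_j,\sigma_j)$, use (4.2) with $\varepsilon_j=\sqrt{\ell(\sigma_j)}$ and $y_j=\ell(\sigma_j)/\tau_j^2$. The resulting $\rho$ violates (4.4), so Theorem 4 gives the following.

**Corollary 1.** *Let $F_0$ be uniform on $[0,1]^r$. For every $\sigma_j\to0$ and every positive sequence $\tau_j$, however small, there is a locally regular, asymptotically linear estimator with a continuous influence function for which (4.1) fails at every $w\in[0,1]^r$.*

So the hypotheses of Ichimura and Newey do not by themselves support any rule for choosing $\tau$ from $\sigma$. Some quantitative information, such as Assumption 1, is needed.

## 5 Extensions and Conclusions

The sufficiency proofs use the deviations only through the three properties in Lemma A1. They apply to other families of deviations, on other sample spaces, that have those properties.

The thresholds are worst cases over classes of estimators, and a particular functional may tolerate larger weights. At $\beta=1/2$ Theorem 3 still gives a sufficient condition, but we do not claim that it is necessary.

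The results separate two questions. Asymptotic linearity at one distribution is enough to recover the influence function from the response of the estimator to a localized deviation. Regularity is needed to replace the estimator by its plim, and the accuracy of linearity and regularity then determines how small the deviation must be.

## Appendix A: Validity of the Formulas

Throughout, $\|\cdot\|$ is the $L^2$ norm under sampling from $F_0$, and $C$ is a constant that may change between uses. Let $\xi\sim N(0,V)$ and define

$$
\kappa=E[\chi'(\xi)]>0,\qquad c_n=\sqrt n\{m_n(F_0)-\theta_0\},\qquad S'=S-\psi(W_n)/\sqrt n.
$$

Suppose $T\to_d\xi$ under some sequence of distributions, and let $\Psi(c)$ be the expectation of $\chi(T-c)$ under them. Then $\Psi$ is decreasing and converges pointwise to $E[\chi(\xi-c)]$, which is strictly decreasing and vanishes at zero. Therefore, for any sequence $d_n$,

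$$
\Psi(d_n)\to0\iff d_n\to0,\qquad\text{and then }\Psi'(d_n)\to-\kappa. \tag{A.1}
$$

In particular, if $T\to_d\xi$ under $F_0$ then $c_n\to0$ and $\kappa_n:=E[\chi'(T-c_n)]\to\kappa$.

**Lemma A1.** *Let $F_0$ be any distribution on $\mathbb R^r$.*

*(i) There is $C_0\ge1$ such that $\int\delta_{w,\sigma}(v)F_0(dw)\le C_0$ for all $v$ and $\sigma>0$.*

*(ii) There is a measurable $M(w)$, finite almost everywhere, such that $\delta_{w,\sigma}\le M(w)\sigma^{-r}$ for $0<\sigma\le1$.*

*(iii) If $E|g(W)|<\infty$, then $\int g\,dH_{w,\sigma}\to g(w)$ as $\sigma\to0$ for almost every $w$.*

**Proof.** Let $B(w,\sigma)$ be the closed ball. Choose $r_0>0$ with $K\ge K(0)/2$ on $B(0,r_0)$. Then

$$
\delta_{w,\sigma}(v)\le \frac{2\cdot1(|v-w|\le\sigma)}{F_0(B(w,r_0\sigma))}.
$$

For (i) we use the covering argument of Devroye and Wagner (1980). Cover $B(v,\sigma)$ by cubes of diameter at most $r_0\sigma$. The number needed depends only on $r$ and $r_0$. For $w$ in such a cube $D$ we have $F_0(B(w,r_0\sigma))\ge F_0(D)$, so each cube contributes at most 2 to the integral.

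For (ii) and (iii) we use the Besicovitch differentiation theorem (Mattila, 1995, Theorem 2.12 and Corollary 2.14). For any Radon measure $\nu$, the ratio $\nu(B(w,\sigma))/F_0(B(w,\sigma))$ has a finite limit as $\sigma\to0$ for almost every $w$. Also, the $F_0$-average of an integrable $g$ over $B(w,\sigma)$ converges to $g(w)$ for almost every $w$.

Taking $\nu$ to be Lebesgue measure gives (ii), with $M(w)=\sup_{0<\sigma\le1}2\sigma^r/F_0(B(w,r_0\sigma))$. Since $K(u)=\int_0^{K(0)}1(K(u)\ge t)\,dt$, the integral $\int g\,dH_{w,\sigma}$ is a mixture of averages of $g$ over balls centered at $w$ with radius at most $\sigma$. This gives (iii). *Q.E.D.*

**Proof of Theorem 1.** For bounded $g(W_1,\dots,W_n)$, let $g_i(w)$ be its expectation with the $i$th argument fixed at $w$. Define

$$
\Lambda_ng(w)=n^{-1/2}\sum_i\{g_i(w)-E[g]\}.
$$

This function has mean zero. For square integrable $a$ with mean zero, $E[a\Lambda_ng]=E[g\,n^{-1/2}\sum_ia(W_i)]$. Hence $\|\Lambda_ng\|\le\|g\|$.

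The expectation of $\chi(T-c)$ under $(1-\tau)F_0+\tau\Delta_w$ is a polynomial in $\tau$ and is smooth in $c$, with negative derivative in $c$. By the implicit function theorem $\psi_n(w)$ exists and

$$
\psi_n=\kappa_n^{-1}\Lambda_n\chi(T-c_n).
$$

Suppose (2.1) holds. Then $\|\chi(T-c_n)-\chi(S)\|\to0$ by boundedness. Also $\Lambda_n\chi(S)=u_n-E[u_n(W)]$, where

$$
u_n(w)=\sqrt n\,E[\chi(S'+\psi(w)/\sqrt n)-\chi(S')].
$$

We have $|u_n|\le|\psi|$ and $u_n\to\kappa\psi$ pointwise. Dominated convergence gives $\|\Lambda_n\chi(S)-\kappa\psi\|\to0$, and so $\|\psi_n-\psi\|\to0$.

Conversely, suppose $T\to_d\xi$ and $\|\psi_n-\psi\|\to0$. Then

$$
E[\chi(T-c_n)S]=\kappa_nE[\psi_n\psi]\to\kappa V.
$$

Let $(T^*,S^*)$ be a subsequential limit in distribution of the tight sequence $(T,S)$. Both marginals are $N(0,V)$. Uniform integrability of $S$ gives $E[\chi(T^*)S^*]=\kappa V$. Gaussian integration by parts gives $E[\chi(T^*)T^*]=\kappa V$. With $\Phi=\log\cosh$, so that $\Phi'=\chi$, it follows that

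$$
E[\Phi(S^*)-\Phi(T^*)-\chi(T^*)(S^*-T^*)]=0.
$$

Strict convexity of $\Phi$ forces $S^*=T^*$ almost surely. Thus $T-S\to_p0$. *Q.E.D.*

**Proof of Proposition 1.** Let $\mu=\int\psi\,dH$. The path has the bounded score $dH/dF_0-1$. By local asymptotic normality and Le Cam's third lemma (Van der Vaart, 1998, Theorem 7.2 and Example 6.7), if $\sqrt n\tau_n\to t$ then $T\to_d\xi+t\mu$ under $F_{\tau_n}$. Apply (A.1) to $T-t\mu$ along subsequences. This shows that (2.3) is equivalent to

$$
\sqrt n\{\theta(F_{\tau_n})-\theta_0-\tau_n\mu\}\to0\quad\text{for all }0\leq\tau_n=O(n^{-1/2}).
$$

This holds if the derivative is $\mu$. Conversely, any positive sequence $t_j\to0$ has a subsequence on which $n_j=\lfloor t_j^{-2}\rfloor$ is strictly increasing. Take $\tau_{n_j}=t_j$ and $\tau_n=0$ otherwise. Then $\{\theta(F_{t_j})-\theta_0\}/t_j\to\mu$ on that subsequence, so the derivative is $\mu$. The last assertion follows from Lemma A1(iii). *Q.E.D.*

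The next lemma bounds the response of an arbitrary statistic, on average over the location of the deviation.

**Lemma A2.** *Let $R(W_1,\dots,W_n)$ be bounded and measurable, and put $\Gamma_R(w)=E_{F_{\tau,w,\sigma}}[R]-E[R]$.*

*(i) If $\sigma>0$ and $\delta_{w,\sigma}\le1/q$ for all $w$ in a measurable set $A$, then*

$$
\int_A\Gamma_R^2\,dF_0\le C_0\,q\,(e^{n\tau^2/q}-1)\|R\|^2.
$$

*(ii) For any $\sigma\ge0$, $\Gamma_R=\Gamma_1+\Gamma_2$ with $\|\Gamma_1\|^2\le C_0n\tau^2\|R\|^2$ and $|\Gamma_2|\le2n^2\tau^2\sup|R|$.*

**Proof.** Symmetrizing $R$ leaves $\Gamma_R$ unchanged and increases neither norm, so take $R$ symmetric. Its Hoeffding kernels are

$$
R_k(v_1,\dots,v_k)=\int R\ d\big[(\Delta_{v_1}-F_0)\times\cdots\times(\Delta_{v_k}-F_0)\times F_0^{n-k}\big].
$$

Orthogonality of the Hoeffding decomposition gives $\sum_{k=1}^n\binom nk\|R_k\|^2=\operatorname{Var}(R)$; see Efron and Stein (1981). Expanding the $n$-fold product of $F_0+\tau(H_{w,\sigma}-F_0)$ gives

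$$
\Gamma_R(w)=\sum_{k=1}^n\binom nk\tau^k\int R_k\,dH_{w,\sigma}^k.
$$

By Jensen's inequality and Lemma A1(i),

$$
\int_A\Big(\int R_k\,dH^k_{w,\sigma}\Big)^2F_0(dw)
\le\int R_k^2\Big[\int_A\prod_{i=1}^k\delta_{w,\sigma}(v_i)F_0(dw)\Big]dF_0^k
\le C_0q^{1-k}\|R_k\|^2.
$$

The Minkowski and Cauchy–Schwarz inequalities now give

$$
\int_A\Gamma_R^2\,dF_0\le C_0q\Big[\sum_{k=1}^n\binom nk(\tau^2/q)^k\Big]\|R\|^2,
$$

which implies (i).

For (ii), let $\Gamma_1=n\tau\int R_1\,dH_{w,\sigma}$. The bound above for $k=1$ does not involve $q$, and it is immediate when $\sigma=0$. So $\|\Gamma_1\|^2\le C_0n^2\tau^2\|R_1\|^2\le C_0n\tau^2\|R\|^2$. The second derivative of $E_{F_{t,w,\sigma}}[R]$ in $t\in[0,1]$ is at most $4n^2\sup|R|$ in absolute value. Taylor's theorem gives the bound on $\Gamma_2$. *Q.E.D.*

From now on we take

$$
R=\chi(T-c_n)-\chi(S-c_n),\qquad U=\min\{1,|T-S|\}.
$$

These satisfy $|R|\le2U$ and $\|U\|^2\le E[U]$.

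**Lemma A3.** *Suppose (2.1) holds. Let $(n,\tau,H)$ vary along a sequence with $n\to\infty$, $\tau>0$, $s=\sqrt n\tau\to0$, and $\int\psi^2dH$ bounded. Write $E_t$ for expectation under $(1-t)F_0+tH$. Assume*

$$
E_\tau[R]-E[R]=o(s),\qquad E_\tau[U]\to0. \tag{A.2}
$$

*Then every sequence of numbers $\vartheta$ with $E_\tau[\chi(\sqrt n\{\hat\theta-\vartheta\})]=o(s)$ satisfies*

$$
\frac{\vartheta-m_n(F_0)}\tau-\int\psi\,dH\to0.
$$

**Proof.** A sample from $(1-t)F_0+tH$ is obtained from an $F_0$ sample by replacing each observation, independently with probability $t$, by a draw from $H$. For $t\le\tau$ the expected absolute change in $S$ or $S'$ is at most $s\int|\psi|\,d(H+F_0)\to0$. So $S$ and $S'$ converge in distribution to $\xi$ under $E_t$, uniformly in $t\in[0,\tau]$.

By symmetry of $S$ and a Taylor expansion,

$$
\begin{aligned}
\frac d{dt}E_t[\chi(S-c_n)]
&=n\int E_t[\chi(S'-c_n+\psi(v)/\sqrt n)]\,(H-F_0)(dv)\\
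&=\sqrt n\,E_t[\chi'(S'-c_n)]\int\psi\,dH+O\Big(\int\psi^2\,d(H+F_0)\Big).
\end{aligned}
$$

Integrate over $[0,\tau]$, and use (A.2) and $E[\chi(T-c_n)]=0$. With $\Psi(c)=E_\tau[\chi(T-c)]$ this gives

$$
\Psi(c_n)=s\Big\{\kappa\int\psi\,dH+o(1)\Big\}.
$$

Since $E_\tau[U]\to0$, we have $T\to_d\xi$ under $E_\tau$, so (A.1) applies. The number $d=\sqrt n(\vartheta-\theta_0)$ has $\Psi(d)=o(s)$, and hence $d\to0$. By the mean value theorem,

$$
d-c_n=\frac{\Psi(c_n)-\Psi(d)}{\kappa+o(1)}=s\Big\{\int\psi\,dH+o(1)\Big\}.
$$

Dividing by $s$ gives the result. *Q.E.D.*

For integers $M\ge1$ let $A_M=\{w:M(w)\le M\}$. These sets increase to a set of probability one.

**Proof of sufficiency in Theorem 2.** In both cases $s=\sqrt n\tau_n\to0$, and $\|R\|,\|U\|\to0$ by (2.1).

In case (i), apply Lemma A2(i) on $A_M$ with $q=\sigma_n^r/M$. The sequence $u=n\tau_n^2/q$ is bounded, so

$$
\int_{A_M}(\Gamma_R/s)^2dF_0\le C_0\frac{e^u-1}{u}\|R\|^2\to0.
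$$

In case (ii), Lemma A2(ii) gives $\|\Gamma_1/s\|\to0$ and $|\Gamma_2/s|\le4n^{3/2}\tau_n\to0$.

Thus $\Gamma_R/s\to0$ in $F_0$-probability, and the same holds for $\Gamma_U/s$. Every subsequence has a further subsequence on which both converge almost everywhere. On that subsequence, (A.2) holds with $H=H_{w,\sigma_n}$ for almost every $w$. By Lemma A1(iii), $\int\psi^2dH$ is eventually bounded and $\int\psi\,dH\to\psi(w)$ for almost every $w$. Lemma A3 with $\vartheta=m_n(F_{\tau_n,w,\sigma_n})$ gives $D_n(w)\to\psi(w)$ on that subsequence. This proves convergence in probability. *Q.E.D.*

**Proof of Theorem 3.** Every subsequence has a further subsequence with $\sum_j\sigma_j^{r/4}<\infty$, so it suffices to prove the almost everywhere statement. Fix $M$, drop the index $j$, and put

$$
p=\sigma^r,\qquad \ell=\ell(\sigma),\qquad y=\ell/\tau^2,\qquad n=\lfloor y/(4M)\rfloor.
$$

Since $\rho$ is positive and nonincreasing, (4.4) forces $y\to\infty$. Hence $n\to\infty$ and $s^2=n\tau^2\sim\ell/(4M)\to0$. Moreover

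$$
\rho(n)\le(y/n)^\beta\rho(y)=o(\sqrt\ell)=o(s). \tag{A.3}
$$

Apply Lemma A2(i) on $A_M$ with $q=p/M$. By the choice of $n$, $n\tau^2/q\le\frac14\log(1/p)$. By Assumption 1, $\|R\|^2+\|U\|^2\le C\rho(n)$. So for large $j$,

$$
\int_{A_M}\frac{\Gamma_R^2+\Gamma_U^2}{s^2}\,dF_0
\le C\,\frac{p^{3/4}\rho(n)}{\ell}\le C\,\frac{p^{3/4}}{\sqrt\ell}\le Cp^{1/4}.
$$

The right side is summable in $j$. Therefore (A.2) holds with $H=H_{w,\sigma}$ for almost every $w\in A_M$.

By Assumption 1 and (A.3), $\vartheta=\theta(F_{\tau,w,\sigma})$ meets the requirement of Lemma A3 for almost every $w$. Together with Lemma A1(iii), that lemma gives

$$
\frac{\theta(F_{\tau,w,\sigma})-m_n(F_0)}{\tau}\to\psi(w)\quad\text{for almost every }w\in A_M.
$$

Finally, $|E[\chi(T)]|\le C\rho(n)$ and $E[\chi(T-c_n)]=0$. By (A.1) and the mean value theorem $c_n=O(\rho(n))=o(s)$, that is, $m_n(F_0)-\theta_0=o(\tau)$. So (4.1) holds almost everywhere on $A_M$. The quotient in (4.1) does not depend on the auxiliary sample size $n$, and we may take the union over $M$. *Q.E.D.*

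## Appendix B: Necessity in Theorem 2

Let $F_0$ be uniform on $[0,1]^r$ and put $\bar\sigma=\max\{\sigma_n,n^{-3/r}\}$. Suppose the condition of Theorem 2 fails. In either case there is a subsequence on which, with $\tau=\tau_n$,

$$
n\tau^2/\bar\sigma^r\to\infty,\qquad n^{3/2}\tau\ge c>0. \tag{B.1}
$$

Passing to a further subsequence, $s=\sqrt n\tau$ either is bounded or tends to infinity. We set $\hat\theta=0$ off this subsequence and work on it from now on.

**The estimator.** Let $m$ be the largest even integer not exceeding $1/(4\bar\sigma)$. Divide the unit cube into $m^r$ equal cubes and group them in pairs $(B_b,B_b')$. Each pair has probability $p=2m^{-r}=O(\bar\sigma^r)$. With $h_b=1_{B_b}-1_{B_b'}$ and $N=\lfloor n/2\rfloor$, let

$$
X_b=\sum_{i\le N}h_b(W_i),\qquad Y_b=\sum_{N<i\le2N}h_b(W_i),\qquad Q=\sum_bX_bY_b,\qquad\hat\theta=\frac{\eta Q}{n^2\tau}.
$$

The constant $\eta>0$ is chosen below. Take $\theta_0=0$, so that $T=\alpha Q$ with $\alpha=\eta/(n^{3/2}\tau)$.

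Under $F_0$, (B.1) gives $E[T^2]=\alpha^2N^2p\to0$. So (2.1) holds with $\psi=0$. Also $Q$ is symmetrically distributed, so $m_n(F_0)=0$.

Let $w$ lie in the concentric cube of half the side length inside one of the small cubes. Such points have probability $2^{-r}$, and $H_{w,\sigma_n}$ is concentrated on that small cube. Relabel so that it is $B_1$. We show that $D_n(w)$ is bounded below by a positive constant, uniformly in such $w$.

Generate a sample from $F_{\tau,w,\sigma_n}$ by drawing each observation from $H_{w,\sigma_n}$ with probability $\tau$ and from $F_0$ otherwise. Write $E_w$ for expectation. Let $Z$ and $Z'$ count the draws from $H_{w,\sigma_n}$ in the two half samples. They are independent binomials with mean $\mu=N\tau$. Then

$$
Q=Q_0+(X+Z)(Y+Z'),\qquad Q_0=\sum_{b\ge2}X_bY_b,
$$

where $X$ and $Y$ are the contributions of the $F_0$ draws to $X_1$ and $Y_1$.

Condition on which observations come from $F_0$. Then $X$ and $Y$ are independent with mean zero and variance at most $Np$, and $Q_0$ has second moment at most $N^2p$. Exchanging the cubes within every pair, for the $F_0$ draws in one half sample, shows that $(Q_0,X,Y)$ has the same law as $(-Q_0,-X,Y)$ and as $(-Q_0,X,-Y)$.

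**The case of bounded $s$.** Let $G(z,z')$ be the conditional expectation of $\chi(\alpha\{Q_0+(X+z)(Y+z')\})$, for real $z,z'$. The symmetries give $G(0,z')=G(z,0)=0$. Put $u=\alpha(X+z)(Y+z')$ and $t=\alpha Q_0+u$. The mixed derivative of $G$ is $\alpha$ times the conditional expectation of $\chi'(t)+u\chi''(t)$. Since $\chi'(t)\ge1-t^2$ and $|\chi''(t)|\le2|t|$,

$$
\frac{\partial^2G}{\partial z\,\partial z'}\ge\alpha\big[1-5\alpha^2\{N^2p+(Np+z^2)(Np+z'^2)\}\big].
$$

Integrate over $[0,Z]\times[0,Z']$ and take expectations. Using $E_w[Z^3]\le C\mu(1+\mu^2)$, we obtain

$$
E_w[\chi(T)]\ge\alpha\mu^2\big[1-C\alpha^2\{N^2p+(Np+1+\mu^2)^2\}\big],
$$

with an absolute constant $C$. Now

$$
\alpha^2(Np)^2\le\alpha^2N^2p\to0,\qquad \alpha^2\le\eta^2/c^2,\qquad\alpha^2\mu^4\le\eta^2s^2.
$$

For a small fixed $\eta$, the square bracket is therefore eventually at least $1/2$. Since $\alpha\mu^2\sim\eta s/4$, we get $E_w[\chi(T)]\ge\eta s/9$ for large $n$. The function $d\mapsto E_w[\chi(T-d)]$ has slope in $[-1,0)$, so its root is at least $\eta s/9$. That root is $sD_n(w)$. Hence $D_n(w)\ge\eta/9$.

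**The case $s\to\infty$.** Take $\eta=1$. Now $\mu\to\infty$, so $ZZ'/\mu^2\to_p1$. Also

$$
\mu^{-4}E_w[(Q-ZZ')^2]\le C\mu^{-4}\{N^2p+Np\mu^2\}=O(p/s^4+p/s^2)\to0.
$$

Thus $T/s\to_p1/4$, uniformly in the $w$ considered. It follows that $E_w[\chi(T-s/8)]\to1$, so $D_n(w)\ge1/8$ for large $n$.

In both cases $D_n$ does not converge in probability to $\psi=0$. *Q.E.D.*

## Appendix C: Proof of Theorem 4

**The functional.** For each $k$, let $\mathcal D_k$ be the partition of the unit cube into dyadic cubes of side $2^{-k}$. Put

$$
p_k=2^{-rk},\qquad a_k=p_k\log(1/p_k).
$$

For $k\ge2$ we have $a_{k+1}\le\frac34a_k$. For large $k$ choose $x_k>1$ with $\rho(x_k)=\sqrt{a_k}$, and put

$$
t_k=\sqrt{a_k/x_k},\qquad b_k=t_k/\log(1/p_k).
$$

Monotonicity of $x^\beta\rho(x)$ gives $x_{k+1}/x_k\ge(a_k/a_{k+1})^{1/(2\beta)}\ge4/3$. It also gives $a_kx_k\ge\rho(1)^{1/\beta}a_k^{1-1/(2\beta)}$, which grows geometrically because $\beta<1/2$. We can therefore fix $k_0\geq2$ so that, for all $k\ge k_0$, $x_k$ is defined and

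$$
x_kb_k=\sqrt{a_kx_k}\big/\log(1/p_k)\ge1. \tag{C.1}
$$

All sums over $k$ are restricted to $k\ge k_0$. With $\hat F$ the empirical distribution, define

$$
\theta_k(F)=b_k\log\Big(p_k\sum_{B\in\mathcal D_k}\exp\frac{F(B)-p_k}{b_k}\Big),\qquad
\theta(F)=\sum_k\theta_k(F),\qquad
\hat\theta=\sum_{k:\,p_k\ge1/n}\theta_k(\hat F).
$$

By Jensen's inequality, and by comparing the sum with its largest term,

$$
\max\Big\{0,\ \max_BF(B)-p_k-t_k\Big\}\le\theta_k(F)\le\max_BF(B)-p_k. \tag{C.2}
$$

So $\theta(F_0)=0$, and $0\le\theta_k(F)\le Mp_k$ on $\mathcal P_M$.

**Proof of (i).** Let $F\in\mathcal P_M$. Let $\pi_B$, $B\in\mathcal D_k$, be probability weights proportional to $\exp(F(B)/b_k)$. Define

$$
\psi_{k,F}=\sum_{B\in\mathcal D_k}\pi_B\{1_B-F(B)\},\qquad\psi_F=\sum_k\psi_{k,F}.
$$

Under $F$, the function $\psi_{k,F}$ has mean zero, variance at most $Mp_k$, and $L^3$ norm at most $2(Mp_k)^{1/3}$. So the series converges and the third moments are uniformly bounded. At $F_0$ the weights are equal, so $\psi_{F_0}=0$.

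Write $d_B=\hat F(B)-F(B)$. The remainder at level $k$ is

$$
e_k=\theta_k(\hat F)-\theta_k(F)-\int\psi_{k,F}\,d\hat F
=b_k\log\sum_B\pi_Be^{d_B/b_k}-\sum_B\pi_Bd_B.
$$

It is nonnegative by Jensen's inequality, and its last term has mean zero. The binomial moment generating function gives

$$
E_F[e^{\lambda d_B}]\le\exp(Mp_k\lambda^2/n),\qquad0\le\lambda\le n. \tag{C.3}
$$

We divide the levels into three groups.

*Levels with $p_k\ge1/n$ and $x_k\le n$.* By (C.1), $1/b_k\le n$. Jensen's inequality and (C.3) give

$$
E_F[e_k]\le\frac{Mp_k}{nb_k}=\frac{M\rho(x_k)\sqrt{x_k}}n\le M\rho(n)\,n^{\beta-1}x_k^{1/2-\beta}.
$$

The $x_k$ grow at least geometrically and $\beta<1/2$. These terms therefore sum to at most $C\rho(n)/\sqrt n$.

*Levels with $p_k\ge1/n$ and $x_k>n$.* For $0<\lambda\le n$, (C.3) gives

$$
E_F[e_k]\le E_F[\max_Bd_B]\le\frac{\log(1/p_k)}\lambda+\frac{Mp_k\lambda}n.
$$

With $\lambda=\min\{n,\sqrt{n\log(1/p_k)/p_k}\}$, this is at most $(1+M)\{\sqrt{a_k/n}+\log(1/p_k)/n\}$. Here $\sqrt{a_k}=\rho(x_k)\le\rho(n)$, and $a_k$ decreases geometrically. There are $O(\log n)$ such levels. The terms sum to at most $C\rho(n)/\sqrt n+C(\log n)^2/n$.

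*Levels with $p_k<1/n$.* These are omitted from $\hat\theta$. Their contribution is at most

$$
\sum_{p_k<1/n}\Big\{\theta_k(F)+E_F\Big|\int\psi_{k,F}\,d\hat F\Big|\Big\}
\le\sum_{p_k<1/n}\big\{Mp_k+\sqrt{Mp_k/n}\big\}\le C/n.
$$

Since $\rho(n)\ge\rho(1)n^{-\beta}$ with $\beta<1/2$, the three groups total at most $C\rho(n)/\sqrt n$. This proves (4.3), and shows that $\theta(F)$ is the plim.

A path with $dH/dF_0$ bounded stays in some $\mathcal P_M$. As $\tau\to0$, each $\psi_{k,F_\tau}$ converges uniformly to zero. Their $L^2(F_\tau)$ norms are bounded by the summable sequence $\sqrt{Mp_k}$, so $E_{F_\tau}[\psi_{F_\tau}^2]\to0$. By (4.3), $\sqrt n\{\hat\theta-\theta(F_{\tau_n})\}\to_p0$ under $F_{\tau_n}$ for every $\tau_n\to0$. This is local regularity.

**Proof of (ii).** Drop the index $j$ and write $\ell=\ell(\sigma)$ and $y=\ell/\tau^2$. If (4.4) fails, then $\rho(y)\ge c_1\sqrt\ell$ along a subsequence, for some $c_1>0$. Let $d\ge1$ be a fixed integer, to be chosen, and put $L=2^{rd}$. Let $k$ be the level with

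$$
2^{-d-1}\sigma<2^{-k}\le2^{-d}\sigma.
$$

For large $j$ we have $k\ge k_0$ and $a_k\le2\ell/L$. Hence $\rho(y)\ge c_1\sqrt{L/2}\,\rho(x_k)$.

Take $L$ large enough that $c_1^2L/2>1$. Then $y<x_k$, and $y^\beta\rho(y)\le x_k^\beta\rho(x_k)$ gives $x_k\ge y(c_1^2L/2)^{1/(2\beta)}$. Therefore

$$
t_k=\sqrt{a_k/x_k}\le C_1\,\tau\,L^{-1/2-1/(4\beta)},
$$

where $C_1$ depends only on $c_1$ and $\beta$. Because $1/2+1/(4\beta)>1$, we can fix $d$ so large that $t_k\le\tau/(4\cdot5^rL)$.

For any $w$ in the unit cube, $H_{w,\sigma}$ is concentrated on $B(w,\sigma)$. This ball meets at most $(2^{d+2}+2)^r\le5^rL$ cubes of $\mathcal D_k$. One of them, $B$, has $H_{w,\sigma}(B)\ge1/(5^rL)$. Since $p_k\to0$, for large $j$

$$
F_{\tau,w,\sigma}(B)-p_k=\tau\{H_{w,\sigma}(B)-p_k\}\ge\frac{\tau}{2\cdot5^rL}.
$$

The distribution $F_{\tau,w,\sigma}$ has a bounded density, so its plim is given by the series defining $\theta$. Every term of the series is nonnegative. By (C.2),

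$$
\frac{\theta(F_{\tau,w,\sigma})-\theta(F_0)}\tau\ge\frac{\theta_k(F_{\tau,w,\sigma})}\tau\ge\frac1{4\cdot5^rL}
$$

for every $w$ and all large $j$ in the subsequence. This proves (ii).

Finally, if (4.4) holds then $\tau_j=o(\sigma_j^r)$. By Lemma A1(ii), $F_{\tau_j,w,\sigma_j}\in\mathcal P_2$ eventually, for almost every $w$. Theorem 3 with $\mathcal P=\mathcal P_2$ then gives (4.1), which proves the last assertion. *Q.E.D.*

## References

Buja, A. and W. Stuetzle (2016): "Smoothing Effects of Bagging: Von Mises Expansions of Bagged Statistical Functionals," arXiv:1612.02528.

Carone, M., A. R. Luedtke, and M. J. van der Laan (2019): "Toward Computerized Efficient Estimation in Infinite-Dimensional Models," *Journal of the American Statistical Association* 114, 1174–1190; arXiv:1608.08717.

Devroye, L. and T. J. Wagner (1980): "Distribution-Free Consistency Results in Nonparametric Discrimination and Regression Function Estimation," *Annals of Statistics* 8, 231–239.

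Efron, B. and C. Stein (1981): "The Jackknife Estimate of Variance," *Annals of Statistics* 9, 586–596.

Frangakis, C. E., T. Qian, Z. Wu, and I. Díaz (2015): "Deductive Derivation and Turing-Computerization of Semiparametric Efficient Estimation," *Biometrics* 71, 867–874.

Hájek, J. (1968): "Asymptotic Normality of Simple Linear Rank Statistics Under Alternatives," *Annals of Mathematical Statistics* 39, 325–346.

Hampel, F. R. (1974): "The Influence Curve and Its Role in Robust Estimation," *Journal of the American Statistical Association* 69, 383–393.

Huber, P. J. (1964): "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics* 35, 73–101.

Ichimura, H. and W. K. Newey (2022): "The Influence Function of Semiparametric Estimators," *Quantitative Economics* 13, 29–61; arXiv:1508.01378.

Ingster, Yu. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

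Jordan, M. I., Y. Wang, and A. Zhou (2022): "Data-Driven Influence Functions for Optimization-Based Causal Inference," arXiv:2208.13701.

Klaassen, C. A. J. (1987): "Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators," *Annals of Statistics* 15, 1548–1562.

Luedtke, A. R., M. Carone, and M. J. van der Laan (2015): Discussion of Frangakis et al. (2015), *Biometrics* 71, 875–879.

Mattila, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge: Cambridge University Press.

Mukhin, Y. (2025): "Kernel von Mises Formula of the Influence Function," *Advances in Neural Information Processing Systems*.

Nesterov, Yu. (2005): "Smooth Minimization of Non-Smooth Functions," *Mathematical Programming* 103, 127–152.

Newey, W. K. (1994): "The Asymptotic Variance of Semiparametric Estimators," *Econometrica* 62, 1349–1382.

Van der Vaart, A. W. (1991): "On Differentiable Functionals," *Annals of Statistics* 19, 178–204.

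Van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Von Mises, R. (1947): "On the Asymptotic Distribution of Differentiable Statistical Functions," *Annals of Mathematical Statistics* 18, 309–348.
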